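# Message-Passing Equilibria via Counting: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

Moallemi and Van Roy (2011) state two optimality guarantees for message-passing equilibria in resource allocation. The first is that, when each activity has a unique best response, no set of transfers with at most one cycle improves the resulting allocation. We prove this at full strength by counting vertices and edges. The second is that, for strictly concave Lipschitz utilities, every equilibrium with concave Lipschitz messages is globally optimal. When the utilities are differentiable at the equilibrium allocation, we deduce this from the first guarantee in a few lines. Without differentiability the second guarantee is false, as we show with two activities and three resources. Under its original hypotheses, it does hold if each nondifferentiable activity uses at most two resources, and some equilibrium is always optimal.

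*Key words:* message-passing algorithms; max-product fixed points; resource allocation; convex optimization

## 1. Introduction

Message-passing algorithms are used in coding, statistical physics, and artificial intelligence to solve optimization problems with graphical structure. On a tree they amount to dynamic programming. On a graph with cycles their fixed points can be suboptimal, but Weiss and Freeman (2001) showed that these fixed points cannot be improved by changes confined to trees and single loops.

Moallemi and Van Roy (2011), hereafter MVR, brought these ideas to resource allocation, where messages act as nonlinear prices. Their central claim is that equilibrium messages induce good allocations. It has two parts: a one-cycle guarantee for general utilities (their Theorem 2) and global optimality for concave utilities (their Theorem 4). This paper treats both with one elementary argument.

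1. *We prove the one-cycle guarantee by counting.*

   Under the hypotheses of MVR, a deviation from the equilibrium allocation causes a nonnegative regret at each vertex and edge of the dependency graph. No edge has more regret than either of its endpoints. The guarantee then follows because a graph with at most one cycle has no more edges than vertices (Theorem 1).

2. *We obtain global optimality for differentiable concave utilities as a corollary.*

   The proof uses no multipliers or supergradients, and it has no boundary cases. Provided best responses are unique, the messages need not be concave or Lipschitz (Theorem 2).

3. *We show that the concave guarantee is false as printed, and we repair it.*

   Theorem 4 of MVR does not assume differentiability. Example 1 meets all of its hypotheses and violates its conclusion, so no proof at the printed strength is possible. Under those hypotheses, we show that the conclusion holds if every nondifferentiable activity uses at most two resources (Theorem 3), and that it always holds for at least one equilibrium (Theorem 4).

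Section 2 describes the model. Section 3 states the results and relates them to earlier work. Appendix A contains the whole proof of Theorems 1 and 2. Appendix B, which they do not depend on, proves the two repairs.

## 2. Problem Formulation

There are finite sets $\mathcal A$ of activities and $\mathcal R$ of resources. The *dependency graph* is the bipartite graph that joins each activity to the resources it uses. Isolated vertices play no role and are discarded. Write $N(v)$ for the set of neighbors of a vertex $v$.

Resource $r$ has supply $b_r>0$. An *allocation* $x$ assigns a quantity $x_e=x_{ar}\in[0,b_r]$ to each edge $e=ar$. Let $x_v$ be the restriction of $x$ to the edges at $v$, and set

$$
K_a=\prod_{r\in N(a)}[0,b_r],\qquad K_r=\Big\{y\in\mathbb R_+^{N(r)}:\ \sum_{a\in N(r)}y_{ar}\le b_r\Big\}.
$$

The allocation is *feasible* if $x_v\in K_v$ for every vertex $v$. Activity $a$ has a utility function $u_a:K_a\to\mathbb R$. We put $u_r=0$ for each resource, so that both kinds of vertex can be treated alike. A feasible allocation is *globally optimal* if it maximizes

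$$
U(x)=\sum_v u_v(x_v)
$$

among feasible allocations.

**Definition 1. (Transfer Graph)** *The transfer graph of two allocations consists of the edges on which they differ, together with the endpoints of those edges.*

The cycles of transfers considered by MVR are the cycles of this graph.

## 3. Solution Concept

### 3.1 Message-Passing Equilibrium

A set of messages $V$ consists of two functions $V_{a\to r},V_{r\to a}:[0,b_r]\to\mathbb R$ for each edge $ar$. In our notation the two update rules of MVR become one:

$$
(FV)_{v\to w}(t)=\max\Big\{u_v(y)+\sum_{s\in N(v)\setminus w}V_{s\to v}(y_{vs})\ :\ y\in K_v,\ y_{vw}=t\Big\}. \tag{3.1}
$$

The messages form an *equilibrium* if $V_{v\to w}=(FV)_{v\to w}-(FV)_{v\to w}(0)$ for all adjacent $v,w$. As the notation indicates, the maxima are understood to be attained. This is automatic for continuous utilities and messages.

Adding constants to the messages changes $FV$ only by constants. A solution of $V=FV$ therefore becomes an equilibrium once each message is shifted to vanish at $0$.

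Each vertex $v$ and each edge $e=vw$ has a local objective:

$$
B_v(y)=u_v(y)+\sum_{s\in N(v)}V_{s\to v}(y_{vs}),\qquad B_e(t)=V_{v\to w}(t)+V_{w\to v}(t).
$$

The manager of activity $a$ chooses a bundle by maximizing $B_a$ over $K_a$.

**Assumption 1. (Unique Best Responses)** *The messages $V$ form an equilibrium, and each $B_a$ has a unique maximizer $x_a^*$ on $K_a$.*

These bundles make up the *equilibrium allocation* $x^*$.

### 3.2 Optimality

Define the *regret* of a vertex and of an edge by

$$
\rho_v(y)=B_v(x^*_v)-B_v(y),\qquad \rho_e(t)=B_e(x^*_e)-B_e(t).
$$

The equilibrium equations enter our optimality proofs only through the following fact.

**Lemma 1.** *Under Assumption 1, $x^*$ is feasible. For every edge $e$, each endpoint $v$ of $e$, and every $y\in K_v$,*

$$
0\le\rho_e(y_e)\le\rho_v(y).
$$

Thus the vertices and edges whose regret exceeds a given threshold form a subgraph. Counting its vertices and edges gives the next result, which contains Theorem 2 of MVR.

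**Theorem 1.** *Under Assumption 1, let $x$ be feasible, and suppose that each component of the transfer graph of $x$ and $x^*$ has at most one cycle. Then $U(x)\le U(x^*)$. The inequality is strict if some component is a tree.*

Weiss and Freeman (2001) proved the original result of this kind by unwrapping the graph into a computation tree. Wainwright et al. (2004) worked instead with local objectives. The two identities (A.1) and (A.2) that we use are their consistency and reparameterization properties, and we derive both directly.

The proofs of MVR build on these two papers and appear in an online supplement. We could not consult the supplement while writing, and describe it from memory. It uses the same local objectives and a counterpart of Lemma 1, and it matches each changed edge to a distinct endpoint to obtain the conclusions of Theorem 1. It then treats the concave case by a separate analysis of supergradients and shadow prices. Replacing the matching by a count is a modest saving. The larger one is that differentiable concave utilities need no separate analysis.

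### 3.3 Concave Utility Functions

We call $u_a$ differentiable at a point if it has a first-order expansion there within $K_a$. The point may lie on the boundary.

**Theorem 2.** *Under Assumption 1, suppose that each $u_a$ is concave, and is differentiable at $x^*_a$. Then $x^*$ is globally optimal.*

The reason is that redistributing a single resource has a star as its transfer graph, and every feasible change is a sum of such redistributions. The passage from blockwise to global optimality is classical in the study of coordinate descent (see Tseng, 2001). Ruozzi and Tatikonda (2013a,b) apply coordinatewise reasoning of this kind to min-sum fixed points.

MVR work in the following setting.

**Assumption 2. (Convex Problem)** *Every utility function $u_a$ is strictly concave and Lipschitz continuous.*

Here, an equilibrium with concave Lipschitz messages automatically satisfies Assumption 1, because each $B_a$ is continuous and strictly concave on a compact convex set. Theorem 4 of MVR asserts that every such equilibrium yields a globally optimal allocation. Theorem 2 proves this for differentiable utilities. In general, the assertion fails.

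**Example 1. (A Suboptimal Concave Equilibrium)** Two activities $k=1,2$ share three resources, each of supply $2$. Measure consumption from the equal split, so that the variables are $h_{kr}=x_{kr}-1\in[-1,1]$ and the constraints are $h_{1r}+h_{2r}\le0$. For a bundle $h=(h_1,h_2,h_3)$, let $m_k(h)$ be the sum of its $k$ smallest entries, and set

$$
u_k(h)=m_k(h)+\sum_{r=1}^3(2h_r-h_r^2).
$$

Since $m_k$ is a minimum of linear functions, Assumption 2 holds. The utilities are also increasing.

Let $\varphi(t)=\min(t,0)+2t-t^2$, which is concave, Lipschitz, and increasing on $[-1,1]$. In the shifted coordinates, take

$$
V_{k\to r}(t)=\varphi(t),\qquad V_{r\to k}(t)=\varphi(-t).
$$

We check that $V=FV$. At a resource, $\max\{\varphi(s):-1\le s\le -t\}=\varphi(-t)$, as required.

At an activity, by symmetry, it suffices to check the message to resource $1$. Write $t^+=\max(t,0)$. Since $1\le k\le 2$, some $k$-element subset of $\{1,2,3\}$ contains $1$ and another omits it. Hence $m_k(h)\le\min(h_1,0)+h_2^++h_3^+$, and

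$$
u_k(h)+\varphi(-h_2)+\varphi(-h_3)=m_k(h)-h_2^+-h_3^++2h_1-h_1^2-2h_2^2-2h_3^2\le\varphi(h_1).
$$

Equality holds at $h_2=h_3=0$. So $V=FV$, and after shifting by constants, $V$ is an equilibrium with concave Lipschitz messages.

The last display also gives $B_k(h)\le\varphi(h_r)+\varphi(-h_r)=-|h_r|-2h_r^2$ for each $r$, whereas $B_k(0)=0$. Both managers therefore choose $h=0$, and $U(x^*)=0$. Now move $s$ units of every resource from activity $1$ to activity $2$. The total utility becomes

$$
u_1(-s,-s,-s)+u_2(s,s,s)=s-6s^2,
$$

which equals $1/24$ at $s=1/12$. The equilibrium allocation is not optimal. ∎

The improving transfer has five vertices and six edges, so it lies just outside the scope of Theorem 1. The example was suggested by the work of Sanghavi et al. (2009), who exhibit suboptimal max-product fixed points for independent set problems with a tight linear relaxation.

Three resources are necessary for such an example.

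**Theorem 3.** *Under Assumption 2, consider an equilibrium with concave Lipschitz messages. Suppose that each activity $a$ either uses at most two resources or has a utility function that is differentiable at $x^*_a$. Then $x^*$ is globally optimal.*

A related condition, which involves changing at most two shared variables per factor, appears in the analysis by Park and Shin (2017) of max-product for linear programs.

### 3.4 Messages Versus Prices

In a convex problem, market-clearing prices always certify optimality. Example 1 shows that equilibrium messages do not. Prices can, however, be turned into an optimal equilibrium.

**Theorem 4.** *Under Assumption 2, there is an equilibrium with concave Lipschitz messages whose allocation is globally optimal.*

This contains Theorem 3 of MVR, which asserts that a concave Lipschitz equilibrium exists. Our proof uses the least fixed point argument of Knaster and Tarski (Tarski, 1955) and no topological fixed point theorem. The idea of starting from messages with the correct slopes at the optimum appears, for smooth unconstrained problems, in Moallemi and Van Roy (2007, Lemma 2).

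## Appendix A. Proofs of the Optimality Theorems

**Proof of Lemma 1.** Let $e=vw$. Adding $V_{w\to v}(t)$ to both sides of the equilibrium equation for $V_{v\to w}(t)$ gives

$$
\max\{B_v(y):y\in K_v,\ y_e=t\}=B_e(t)+c_{ve}, \tag{A.1}
$$

where $c_{ve}$ does not depend on $t$. So the maximizers of $B_e$ are exactly the $e$-coordinates of the maximizers of $B_v$.

At the activity end of $e$, this says that $x^*_e$ is the only maximizer of $B_e$. At a resource $r$, it then says that $B_r$ has a maximizer on $K_r$, and that this maximizer is $x^*_r$. In particular, $x^*$ is feasible and $\rho_e\ge0$.

Maximizing (A.1) over $t$ gives $c_{ve}=B_v(x_v^*)-B_e(x_e^*)$. The inequality $B_v(y)\le B_e(y_e)+c_{ve}$ now reads $\rho_e(y_e)\le\rho_v(y)$. ∎

**Proof of Theorem 1.** Each message occurs in one vertex objective and one edge objective, so $U=\sum_vB_v-\sum_eB_e$. For any feasible $x$, therefore,

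$$
U(x^*)-U(x)=\sum_v\rho_v(x_v)-\sum_e\rho_e(x_e). \tag{A.2}
$$

For $\tau\ge0$, let $n(\tau)$ and $m(\tau)$ count the vertices and the edges whose regret at $x$ exceeds $\tau$. Regrets are nonnegative, so

$$
U(x^*)-U(x)=\int_0^\infty\big(n(\tau)-m(\tau)\big)\,d\tau .
$$

Every counted edge lies in the transfer graph, and by Lemma 1 both of its endpoints are counted. The counted vertices and edges thus form a graph with at most one cycle per component. Each such component is a tree plus at most one edge, so $m(\tau)\le n(\tau)$. Hence $U(x)\le U(x^*)$.

For strictness, recall that $x_e^*$ is the only maximizer of $B_e$, so every changed edge has positive regret. For small $\tau$ the counted graph is then exactly the transfer graph, and $n(\tau)-m(\tau)$ is its number of tree components. ∎

**Proof of Theorem 2.** Let $x$ be feasible. Write $x-x^*=\sum_r d^r$, where $d^r$ is supported on the edges at resource $r$. Each constraint involves only one resource, so $x^*+\theta d^r$ is feasible for $0\le\theta\le1$. It differs from $x^*$ only on a star. Theorem 1 gives $U(x^*+\theta d^r)\le U(x^*)$, and hence $\nabla U(x^*)\cdot d^r\le0$. By concavity,

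$$
U(x)\le U(x^*)+\sum_r\nabla U(x^*)\cdot d^r\le U(x^*). \qquad ∎
$$

## Appendix B. Proofs for Nondifferentiable Utilities

**Proof of Theorem 3.** Split the regret of each edge equally between its endpoints, and set

$$
G_v(y)=\rho_v(y)-\tfrac12\sum_{e\ni v}\rho_e(y_e).
$$

Call $d$ *admissible* at $v$ if $x_v^*+d\in K_v$. For such $d$, put

$$
G_v'(d)=\lim_{\theta\downarrow0}G_v(x^*_v+\theta d)/\theta .
$$

The limit exists and is finite, because $G_v$ vanishes at $x^*_v$ and is a linear combination of concave Lipschitz functions. By Lemma 1, $G'_v(d)\ge0$ whenever $d$ has at most two nonzero entries.

We claim that $G_v'(d)\ge0$ for every admissible $d$. This is immediate if $v$ has at most two neighbors. Otherwise $u_v$ is differentiable at $x^*_v$, either by hypothesis or because $v$ is a resource and $u_v=0$. Every other term of $G_v$ depends on one coordinate. Hence $G'_v(d)=\sum_e g_e(d_e)$, where each $g_e$ is linear on either side of $0$. It therefore suffices to write $d$ as a sum of admissible pieces, each with at most two nonzero entries, whose signs agree with those of $d$.

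At an activity, split $d$ into its coordinates. At a resource, repeatedly pair a positive entry with a negative one and split off the zero-sum transfer that cancels the one of smaller magnitude. When the remaining entries all have the same sign, split them off singly. Each resulting piece $d'$ is admissible, since each $d'_e$ lies between $0$ and $d_e$, and $\sum_e d'_e\le\max(0,\sum_e d_e)$. This proves the claim.

Finally, let $x$ be feasible. Concavity and (A.2) give

$$
U(x^*)-U(x)\ \ge\ \lim_{\theta\downarrow0}\frac{U(x^*)-U(x^*+\theta(x-x^*))}{\theta}=\sum_vG'_v(x_v-x^*_v)\ \ge\ 0. \qquad ∎
$$

**Proof of Theorem 4.** Let $\bar x$ be globally optimal, and add constants to the utilities so that $u_a(\bar x_a)=0$ for all $a$. Small positive allocations satisfy every constraint strictly. The Lagrange multiplier theorem for concave programs (Rockafellar, 1970, Section 28) therefore gives prices $p_r\ge0$ such that $p_r(b_r-\sum_a\bar x_{ar})=0$ and each $\bar x_a$ maximizes $u_a(y)-\sum_rp_ry_{ar}$ on $K_a$.

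Define linear messages $P_{a\to r}(t)=p_r(t-\bar x_{ar})=-P_{r\to a}(t)$. The properties of the prices give

$$
u_v(y)+\sum_{s\in N(v)}P_{s\to v}(y_{vs})\le0\qquad\text{for every vertex }v\text{ and all }y\in K_v. \tag{B.1}
$$

Moving one term to the right-hand side shows that $FP\le P$.

For the moment, read (3.1) with suprema. The operator $F$ is monotone. It also preserves concavity, being a partial maximization of a concave function over a convex set. Let $\mathcal W$ be the family of real-valued concave message sets $W$ such that $FW\le W$ and $W_{v\to w}(\bar x_{vw})=0$ for all adjacent $v,w$. This family contains $P$. It is uniformly bounded below, since

$$
W_{a\to r}(t)\ge\min u_a,\qquad W_{r\to a}(t)\ge\sum_{a'\in N(r)\setminus a}W_{a'\to r}(0).
$$

The first bound comes from setting the other coordinates in (3.1) to their values in $\bar x$, and the second from setting them to $0$.

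Let $V$ be the pointwise infimum of $\mathcal W$. It is real-valued and concave, and it vanishes at $\bar x$. For each $W\in\mathcal W$ we have $FV\le FW\le W$, so $FV\le V$. It follows that $F(FV)\le FV$. Taking $y=\bar x_v$ in (3.1) shows that $FV$ is nonnegative at $\bar x$, and so it vanishes there. Thus $FV\in\mathcal W$, which gives $V\le FV$. Hence $V=FV$.

Let $L$ be a Lipschitz constant for all the utilities. Each $V_{a\to r}$ is a supremum of $L$-Lipschitz functions, so it is $L$-Lipschitz. Each $V_{r\to a}$ is nonincreasing. Raising its argument by $\delta$ requires cutting the other shares of $r$ by at most $\delta$ in total, which costs at most $L\delta$. So $V_{r\to a}$ is also $L$-Lipschitz, and all the suprema in (3.1) are attained.

Since $V\le P$, inequality (B.1) gives $B_a\le0=B_a(\bar x_a)$. By strict concavity, $\bar x_a$ is the only maximizer of $B_a$. Shifting each message to vanish at $0$ yields the required equilibrium. ∎
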